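# Over-Relaxation Makes Federated Douglas–Rachford Splitting Optimal under Periodic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR [Zhang, Yu, and Huang, 2026] runs Douglas–Rachford splitting while visiting each client once per meta-epoch of $R$ rounds. Its analysis gives the same bound for every client order, and so does not say what regular participation gains. We show that a repeated order gives the method inertia. Suppose the client losses are smooth and convex, with arbitrary heterogeneity and condition number $\kappa$. With any fixed order and a constant relaxation coefficient close to 2, FedCDR needs $O((\sqrt\kappa+\kappa/R)\log(1/\epsilon))$ meta-epochs. With the same proximal coefficient, fresh reshuffling and independent sampling need $\Omega(\kappa\log(1/\epsilon))$, however the relaxation is tuned. More generally, let client $i$ participate every $\tau_i$ rounds in a balanced schedule, and over-relax the server as well. Then $O((\tau_{\max}+\tau_{\rm rms}\sqrt\kappa)\log(1/\epsilon))$ rounds suffice, where $\tau_{\rm rms}$ is the root mean square of the periods. Each participation costs a logarithmic number of gradient steps. For large $\kappa$ we prove a matching lower bound, schedule by schedule, for span methods with unlimited local computation. Without strong convexity, the last iterate converges at rate $O(1/k^2)$.

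## 1 Introduction

A federated server can contact only some of its clients in each round. Regularized participation [Malinovsky et al., 2023] arranges these contacts so that every client is used once before any is used again. The hope is that this regularity makes training faster as well as fairer.

Zhang et al. [2026] combine this participation rule with Douglas–Rachford (DR) splitting. Their method, FedCDR, has a nonconvex guarantee with no heterogeneity term. Per meta-epoch, that guarantee has the order of one gradient descent step. It also holds for every order, and the authors note that it does not compare random with deterministic orders. We therefore ask:

> *Can regular participation speed up federated DR splitting by more than a constant factor, under arbitrary heterogeneity and with cheap local steps? If so, how close does it come to the best possible method?*

Regular participation gives a square-root speedup, provided that the order is repeated and the updates are over-relaxed.

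- **Acceleration by Over-Relaxation.** With a fixed order, the FedCDR updates converge at an accelerated rate on all smooth convex losses whose average has quadratic growth (Theorem 1, Corollary 3). The coefficients are constant, there are no restarts, and the local subproblems have condition number at most $3/2$.
- **Optimal Round Complexity.** For balanced schedules with unequal periods, the complexity is $\Theta(\tau_{\rm rms}\sqrt\kappa\log(1/\epsilon))$ once $\kappa$ is large (Corollary 2, Theorem 5). This can be polynomially smaller than the cost of an accelerated method that waits for every client.
- **The Cost of Reshuffling.** Redrawing the order every $B\le\sqrt\kappa/16$ meta-epochs forces FedCDR, with short proximal steps, to use $\Omega((\kappa/B)\log(1/\epsilon))$ meta-epochs (Theorem 6). When $R\ge\sqrt\kappa$, keeping each order for about $\sqrt\kappa$ meta-epochs is necessary and sufficient for the accelerated rate.

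## 2 Related Work

**Splitting Methods in Federated Learning.** FedDR [Tran-Dinh et al., 2021] samples clients independently, and FedCDR samples them without replacement. Both analyses rest on the descent of a DR envelope [Themelis and Patrinos, 2020]. Lemma 7 is a version of that descent inequality for convex losses. Synchronous DR methods attain a $\sqrt\kappa$ rate by another route, a long proximal step $\eta\asymp1/\sqrt{\mu L}$ [Giselsson and Boyd, 2017; Pathak and Wainwright, 2020]. Their local subproblems then have condition number of order $\sqrt\kappa$.

**Cyclic and Periodic Participation.** Cho et al. [2023] analyze FedAvg under cyclic participation. Variance-reduced methods without replacement take $O(\kappa\log(1/\epsilon))$ passes [Mokhtari et al., 2018; Huang et al., 2021]. Cyclic updates of general nonexpansive maps have been analyzed with small relaxation coefficients [Chow et al., 2017].

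One can also freeze the model until every client has answered and then take an accelerated gradient step. This costs $O(\tau_{\max}\sqrt\kappa\log(1/\epsilon))$ rounds. Gradient sliding [Lan and Ouyang, 2022] uses nested loops to query two groups of functions at different frequencies. We know of no earlier matching upper and lower bounds in terms of $\tau_{\rm rms}$ for arbitrarily many periods.

**Successive Over-Relaxation.** Young [1954] proved that over-relaxation gives a square-root speedup for consistently ordered linear systems, and that theorem motivates this work. The classical nonlinear theory gives global convergence and local rates [Ortega and Rheinboldt, 1970]. For linear systems, two-block over-relaxation is closely related to the heavy-ball iteration [Golub and Varga, 1961]. Heavy ball, however, does not accelerate on general smooth strongly convex functions [Goujaud et al., 2023]. We know of no earlier global $\sqrt\kappa$ rate on this class that is produced by constant over-relaxation.

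**Proof Techniques.** Adding a small cross term to an energy is standard for damped second-order dynamics [Su et al., 2016; Attouch et al., 2016]. Our cross term weights the stored client models by their ages. The lower bound adapts the chain quadratics of Nesterov [2004] and Arjevani and Shamir [2015], with a chain built from the schedule itself.

## 3 Preliminaries

We work in a real Hilbert space, write $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$, and consider

$$\min_x\ f(x):=\operatorname{avg}_i f_i(x).$$

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ attains its minimum $f^*$ at a point $x^*$.

**Assumption 2.** For some $\mu>0$ and all $x$, $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$. We set $\kappa=L/\mu$.

Assumption 2 holds if the average $f$ is $\mu$-strongly convex. No similarity between clients is assumed. Let $S_k$ be the set of clients active in round $k$.

**Definition 1 (Balanced periodic schedule).** A schedule $(S_k)_{k\in\mathbb Z}$ is *periodic* if, for each $i$, the set $\{k:i\in S_k\}$ is one residue class modulo an integer $\tau_i\ge1$. It is *balanced* if

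$$\sum_{i\in S_k}\tau_i=n\quad\text{for every }k.\tag{1}$$

We write $\tau_{\max}=\max_i\tau_i$ and $\tau_{\rm rms}=(\operatorname{avg}_i\tau_i^2)^{1/2}$.

The *cyclic schedule* repeats a fixed sequence of $R=n/C$ disjoint cohorts of size $C$. It is balanced, with $\tau_i=R$. More generally, split the clients into tiers, and serve each tier cyclically in equal cohorts with its own period. This also gives a balanced schedule.

The *age* $a_i^k\in\{1,\dots,\tau_i\}$ is $k$ minus the last round before $k$ in which $i$ is scheduled. In one round, an active client's age drops from $\tau_i$ to 1, and every other age rises by 1. By (1), the sum of the ages is constant, so it equals its time average:

$$\operatorname{avg}_i a_i^k=\operatorname{avg}_i\frac{\tau_i+1}{2}.\tag{2}$$

**Definition 2 (Span method).** Let $\operatorname{prox}_{\eta f_i}(y)=\arg\min_x\{f_i(x)+\|x-y\|^2/(2\eta)\}$. A *span method* starts from $x^0=0$. In round $k$ it makes any finite number of evaluations of $\nabla f_i$ and $\operatorname{prox}_{\eta f_i}$, for $i\in S_k$ and arbitrary $\eta>0$. Every query and the output lie in the span of all vectors returned so far.

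## 4 Algorithm

Client $i$ stores a model $x_i$ and the scaled gradient $u_i=\eta\nabla f_i(x_i)$. The server stores its model $w$ and the mean $m=\operatorname{avg}_i(x_i-u_i)$.

**Algorithm 1: Over-relaxed federated DR splitting**

**Input:** $x^0$, $\eta$, client relaxations $\alpha_i$, and server relaxation $\beta$.

**Initialize:** $x_i^0=x^0$, $u_i^0=\eta\nabla f_i(x^0)$, and $w^0=m^0=x^0-\eta\nabla f(x^0)$.

**In round** $k=0,1,\dots$:

1. Each $i\in S_k$ receives $w^k$ and computes
$$y=x_i^k+u_i^k+\alpha_i(w^k-x_i^k),\qquad x_i^{k+1}\approx\operatorname{prox}_{\eta f_i}(y),\qquad u_i^{k+1}=\eta\nabla f_i(x_i^{k+1}).$$
It uploads the change in $x_i-u_i$. The other clients do nothing.
2. The server updates $m$ and sets $w^{k+1}=w^k+\beta(m^{k+1}-w^k)$.

Initialization takes at most $\tau_{\max}$ extra rounds. With exact proximal steps, a common $\alpha$, and $\beta=1$, these are precisely the FedCDR updates.

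We require the relative accuracy

$$\|x_i^{k+1}+u_i^{k+1}-y\|\le\delta\,\alpha_i\|w^k-x_i^k\|.\tag{3}$$

For $\eta=1/(2L)$, the map $\xi\mapsto y-\eta\nabla f_i(\xi)$ is a $\frac12$-contraction. Its fixed-point residual at $x_i^k$ has norm $\alpha_i\|w^k-x_i^k\|$. Hence $E$ iterations from $x_i^k$ give (3) with $\delta=2^{-E}$.

We express the coefficients through two friction parameters $\theta$ and $\gamma$:

$$\eta=\frac1{2L},\qquad \frac1{\alpha_i}=\frac12+\theta\tau_i,\qquad \frac1\beta=\frac12+\gamma.\tag{4}$$

To see the source of inertia, take $f_i=0$ and $\theta=\gamma=0$. By (2), for every vector $v$,

$$w^k=kv,\qquad x_i^k=(k-a_i^k+\tau_i/2)\,v$$

is an exact trajectory of the updates. Each active client jumps from half a period behind the server to half a period ahead. The stored models thus carry a velocity, which persists as long as the schedule does.

## 5 Convergence Analysis

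**Linear convergence.** The main theorem covers exact and inexact local updates.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the schedule be balanced and periodic. Run Algorithm 1 with (3) and (4), where*

$$0<\theta\le\frac1{4\tau_{\max}},\qquad \theta\le\gamma\le\frac12,\qquad 0\le\delta\le\frac\theta8.\tag{5}$$

*If $\theta(\theta\tau_{\rm rms}^2+\gamma)\le1/\kappa$, then for every $k\ge0$,*

$$f(w^k)-f^*\le11\,(1+\theta/20)^{-k}\,\big(f(x^0)-f^*\big).$$

Below, accuracy $\epsilon\le1/2$ means $f(w^k)-f^*\le\epsilon\,(f(x^0)-f^*)$.

**Corollary 2.** *Choose $\gamma=\theta=\min\{1/(4\tau_{\max}),\,1/(\tau_{\rm rms}\sqrt{2\kappa})\}$. Algorithm 1 reaches accuracy $\epsilon$ in*

$$O\big((\tau_{\max}+\tau_{\rm rms}\sqrt\kappa)\log(1/\epsilon)\big)$$

*rounds, using $\lceil\log_2(8/\theta)\rceil$ gradient evaluations per participation.*

The next corollary leaves the FedCDR server step unchanged.

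**Corollary 3.** *For a cyclic schedule, choose $\beta=1$ and $\theta=\min\{1/(4R),\,1/(R\sqrt{2\kappa}),\,1/\kappa\}$. Accuracy $\epsilon$ is reached in*

$$O\big((\sqrt\kappa+\kappa/R)\log(1/\epsilon)\big)$$

*meta-epochs. The bound still holds if the cohorts and their order are changed arbitrarily, provided each choice is kept for at least $64/\theta$ rounds.*

**Convex objectives.** Without Assumption 2, we let the relaxation coefficients tend to 2.

**Theorem 4.** *Let Assumption 1 hold, and let the schedule be balanced and periodic. Put $k_0=48\tau_{\max}$. In round $k$, use exact proximal steps and (4) with $\theta=\gamma=\theta_k:=12/(k+k_0)$. Then*

$$f(w^k)-f^*\le\frac{6k_0^2\,(f(x^0)-f^*)+864\,\tau_{\rm rms}^2L\|x^0-x^*\|^2}{(k+k_0)^2}.$$

**Discussion.** The proofs are in Appendices A and B. For a cyclic schedule, Theorem 4 gives error $O(L\|x^0-x^*\|^2/T^2)$ after $T$ meta-epochs. None of the bounds involves the client gradients at the solution. The local budget in Corollary 2 does not depend on $\epsilon$.

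With equal periods, Corollary 2 matches an accelerated method that waits for all clients. With unequal periods it can be much better. Let $n=q^3$, and take one tier of $q$ clients with period $q$ and a second tier with period 2. Then $\tau_{\rm rms}^2\le5$ and $\tau_{\max}=n^{1/3}$. For $\kappa\ge n^{2/3}$, the saving is a factor of order $n^{1/3}$.

## 6 Lower Bounds

### 6.1 Optimality for a Given Schedule

**Theorem 5.** *Fix $L>\mu>0$ and a balanced periodic schedule with $\tau_{\rm rms}^2\ge2$ and $\tau_{\rm rms}\sqrt\kappa\ge24\tau_{\max}$. There are $L$-smooth, $\mu$-strongly convex quadratics $f_i$ on $\ell^2$ such that the output $x$ of any span method after $k$ rounds satisfies*

$$f(x)-f^*\ge\frac1{400}\exp\Big(-\frac{24k}{\tau_{\rm rms}\sqrt\kappa}\Big)\big(f(x^0)-f^*\big).$$

Under these conditions and for small $\epsilon$, Corollary 2 and Theorem 5 give the complexity $\Theta(\tau_{\rm rms}\sqrt\kappa\log(1/\epsilon))$, with absolute constants. For a cyclic schedule, the conditions read $R\ge2$ and $\kappa\ge576$. For a general schedule, the second condition holds whenever $\kappa\ge576n$.

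### 6.2 The Effect of Reshuffling

**Theorem 6.** *Let $f_i(x)=\mu x^2/2$ on $\mathbb R$ and $x^0\ne0$. Run Algorithm 1 with exact steps, $\beta=1$, any common $\alpha\in(0,2]$, and $0<\eta\mu\le1/2$. Write $r_k=\mathbb E[f(w^k)]/f(x^0)$.*

*(a) Suppose a uniformly random cyclic order is drawn independently every $B$ meta-epochs, and $121\eta\mu B^2\le1$. Then $r_k\ge\frac14(1-121\eta\mu B^2)^{2p}$ for all integers $p\ge1$ and $k\le pBR$.*

*(b) If cohorts of size $C$ are drawn uniformly and independently, then $r_k\ge\frac14(1-2\eta\mu/R)^{2k}$.*

*(c) For any schedule and $k\le1/(4\eta\mu)$, $r_k\ge\frac14(1-4\eta\mu k)^2$.*

Take $\eta\le1/L$, a range that contains all proximal coefficients analyzed by Zhang et al. [2026]. By (a) with $B=1$ and by (b), fresh reshuffling and independent sampling need $\Omega(\kappa\log(1/\epsilon))$ meta-epochs for large $\kappa$. A fixed order is therefore faster by a factor of order $\min\{R,\sqrt\kappa\}$. Part (c) shows that $\Omega(\kappa)$ rounds are unavoidable when $\beta=1$, which is why Corollary 2 relaxes the server.

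## 7 Conclusion

When the client order repeats, the stale models stored by federated DR splitting act as momentum. Over-relaxation preserves this momentum, and reshuffling erases it in expectation. The resulting method is accelerated on nonlinear problems, unaffected by heterogeneity, and optimal among span methods in the regime of Theorem 5.

## A Proofs of Theorem 1 and Its Corollaries

Throughout this appendix, (3), (4), and (5) hold. Assumption 2 is used only after Lemma 9.

**Normalization.** Define

$$\phi_i(x)=\eta\big[f_i(x^*+x)-f_i(x^*)-\langle\nabla f_i(x^*),x\rangle\big],\qquad \phi=\operatorname{avg}_i\phi_i.$$

Subtract $x^*$ from $x_i$, $w$, and $m$, and subtract $\eta\nabla f_i(x^*)$ from $u_i$. Since $\nabla f(x^*)=0$, the updates keep their form, now with $u_i=\nabla\phi_i(x_i)$. The value $\phi(w)$ is $\eta$ times the objective gap.

Each $\phi_i$ is convex and $\frac12$-smooth, with minimum $\phi_i(0)=0$. The standard inequality for smooth convex functions gives

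$$\phi_i(x)-\phi_i(z)-\langle\nabla\phi_i(z),x-z\rangle\ge\|\nabla\phi_i(x)-\nabla\phi_i(z)\|^2.\tag{6}$$

In particular, $\|\nabla\phi_i(x)\|^2\le\phi_i(x)$.

**Definition 3.** For a state $(x_1,\dots,x_n,w)$, put $\psi_i=\langle u_i,x_i\rangle-\phi_i(x_i)\ge0$ and

$$\Psi=\operatorname{avg}_i\psi_i,\qquad \mathcal K=\operatorname{avg}_i\|w-x_i\|^2,$$

$$\mathcal D=\operatorname{avg}_i\Big[\phi_i(x_i)+\langle u_i,w-x_i\rangle+\tfrac12\|w-x_i\|^2\Big],$$

$$\mathcal Q=\operatorname{avg}_i\Big[\frac{\tau_i}{\alpha_i}\Big(\tfrac12\|x_i\|^2+\psi_i\Big)-\frac{a_i}{2}\|x_i\|^2\Big]+\frac{\|w\|^2}{2\beta}.$$

Up to normalization, $\mathcal D$ is the potential of Zhang et al. [2026]. Smoothness gives

$$\mathcal D\ge\phi(w)+\mathcal K/4\ge0.\tag{7}$$

Also $\mathcal D+\Psi=\langle\operatorname{avg}_iu_i,w\rangle+\mathcal K/2$. Expanding $\|x_i\|^2$ around $w$ therefore gives

$$\tfrac12\big(\|w\|^2-\operatorname{avg}_i\|x_i\|^2\big)=\langle w,w-m\rangle-\mathcal D-\Psi.\tag{8}$$

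The superscript $k+\frac12$ refers to the client models $x_i^{k+1}$ together with $w^k$. We write

$$\Delta w=w^{k+1}-w^k,\qquad \mathcal T_k=\frac1n\sum_{i\in S_k}\tau_i\|w^k-x_i^k\|^2.$$

For one active client, let $x,u$ be its old values and $x^+,u^+$ its new ones. Put $w=w^k$, $d=w-x$, $s=x^+-x$, and $t=u^+-u$. By (3),

$$s+t=\alpha_id+e,\qquad\|e\|\le\delta\alpha_i\|d\|.\tag{9}$$

Convexity gives $\langle s,t\rangle\ge0$, so both $\|s\|$ and $\|t-s\|$ are at most $\|s+t\|$. By (5), $\alpha_i\in[4/3,2)$ and $\delta\le1/32$.

**Lemma 7.** *We have $\mathcal D^{k+1/2}\le\mathcal D^k-\frac\theta2\mathcal T_k$ and $\mathcal D^{k+1}=\mathcal D^{k+1/2}-\gamma\|\Delta w\|^2$.*

*Proof.* An active client's summand in $\mathcal D$ changes by exactly

$$-\big[\phi_i(x)-\phi_i(x^+)+\langle u^+,s\rangle\big]+\langle t-s,d\rangle+\tfrac12\|s\|^2.\tag{10}$$

By (6), the bracket is at least $\|t\|^2$. Put $\gamma_i=\theta\tau_i\le1/4$ and substitute $d=(s+t-e)/\alpha_i$. Then (10) is at most

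$$-\gamma_i\|s\|^2-(\tfrac12-\gamma_i)\|t\|^2+\delta\|t-s\|\|d\|\le-\frac{\gamma_i}2\|s+t\|^2+\delta\|s+t\|\|d\|.$$

By (9), $\|s+t\|\ge\frac54\|d\|$. Since $\delta\le\gamma_i/8$, the right side is at most $-\frac{\gamma_i}2\|d\|^2$. Summing over $S_k$ proves the first claim.

As a function of $w$, $\mathcal D$ equals $\frac12\|w-m\|^2$ plus a constant. The server step changes it by $(\frac12-\frac1\beta)\|\Delta w\|^2=-\gamma\|\Delta w\|^2$. ∎

The next lemma is where the schedule enters. It bounds the whole potential by a telescoping term plus the quantities dissipated in Lemma 7.

**Lemma 8.** *We have*

$$\mathcal Q^{k+1}-\mathcal Q^k\le-\mathcal D^{k+1/2}-\Psi^{k+1}+2\mathcal T_k+\tfrac12\|\Delta w\|^2+\delta^2\|w^k\|^2.$$

*Proof.* An inactive client's summand in $\mathcal Q$ changes by $-\frac12\|x_i^{k+1}\|^2$, because its age rises by one.

For an active client, convexity gives

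$$\psi_i^{k+1}-\psi_i^k\le\langle x^+,t\rangle,\qquad \tfrac12\|x^+\|^2-\tfrac12\|x\|^2\le\langle x^+,s\rangle.$$

Its age falls from $\tau_i$ to 1. By (9), its summand changes by at most

$$-\tfrac12\|x^+\|^2+\tau_i\Big[\langle x^+,d+e/\alpha_i\rangle+\tfrac12\|x\|^2\Big].$$

Substitute $x=w-d$ and $x^+=w-d+s$. The terms $\langle w,d\rangle$ cancel, and the bracket becomes

$$\tfrac12\|w\|^2+\tfrac12\|d\|^2+\langle s-d,\,d+e/\alpha_i\rangle+\langle w,e\rangle/\alpha_i.$$

Since $\|s\|\le2(1+\delta)\|d\|$, the third term is at most $[2(1+\delta)^2-(1-\delta)]\|d\|^2\le\frac54\|d\|^2$. The fourth is at most $\delta^2\|w\|^2+\frac14\|d\|^2$. So the bracket is at most $(\frac12+\delta^2)\|w\|^2+2\|d\|^2$.

Average over all clients and use (1). The client part of $\mathcal Q$ changes by at most

$$\tfrac12\big(\|w^k\|^2-\operatorname{avg}_i\|x_i^{k+1}\|^2\big)+2\mathcal T_k+\delta^2\|w^k\|^2.$$

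By (8), the first term equals $-\langle w^k,\Delta w\rangle/\beta-\mathcal D^{k+1/2}-\Psi^{k+1}$. The server part of $\mathcal Q$ changes by $\langle w^k,\Delta w\rangle/\beta+\|\Delta w\|^2/(2\beta)$. Add the two parts and use $\beta\ge1$. ∎

**Lemma 9.** *Let $\Gamma=\theta\tau_{\rm rms}^2+\gamma$. Every state, with the ages of any round, satisfies*

$$-\tfrac52\mathcal D\le\theta\mathcal Q\le4\mathcal D+2\theta\Gamma\|w\|^2.$$

*Proof.* Put $c_i=\tau_i/\alpha_i-a_i$, so that $|c_i|\le\tau_i$. By (2) and (4), $\operatorname{avg}_ic_i+1/\beta=\Gamma$. Hence

$$\mathcal Q=\frac\Gamma2\|w\|^2+\operatorname{avg}_i\,c_i\Big[\langle w,x_i-w\rangle+\tfrac12\|x_i-w\|^2\Big]+\operatorname{avg}_i\frac{\tau_i}{\alpha_i}\psi_i.$$

By Cauchy–Schwarz, (5), and (7), the middle term has absolute value at most

$$\tau_{\rm rms}\|w\|\sqrt{\mathcal K}+\frac{\tau_{\max}}2\mathcal K\le\frac{\theta\tau_{\rm rms}^2}{2}\|w\|^2+\frac{5\mathcal K}{8\theta}\le\frac\Gamma2\|w\|^2+\frac{5\mathcal D}{2\theta}.$$

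The last term is nonnegative, which proves the lower bound.

For the upper bound, note that $\psi_i\le\|u_i\|\|x_i\|$ and $\|u_i\|\le\sqrt{\phi_i(w)}+\frac12\|x_i-w\|$. Thus

$$\theta\tau_i\psi_i\le\tfrac12\|u_i\|^2+\tfrac12\theta^2\tau_i^2\|x_i\|^2\le\phi_i(w)+\big(\tfrac14+\tfrac1{16}\big)\|x_i-w\|^2+\theta^2\tau_i^2\|w\|^2.$$

The average of the right side is at most $\frac54\mathcal D+\theta\Gamma\|w\|^2$. Adding the three bounds completes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal V=\mathcal D+\frac\theta4\mathcal Q$. Assumption 2 and (7) give $\|w\|^2\le4\kappa\mathcal D$ in every state. Since $\theta\Gamma\le1/\kappa$, Lemma 9 yields

$$\tfrac38\mathcal D\le\mathcal V\le4\mathcal D.$$

Also $\delta^2\le\theta\Gamma/64\le1/(64\kappa)$, so $\delta^2\|w^k\|^2\le\mathcal D^{k+1/2}/16$.

Add Lemma 7 to $\theta/4$ times Lemma 8. The terms in $\mathcal T_k$ cancel, and the coefficient of $\|\Delta w\|^2$ is $\theta/8-\gamma<0$. We obtain

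$$\mathcal V^{k+1}-\mathcal V^k\le-\frac{15\theta}{64}\mathcal D^{k+1/2}\le-\frac\theta5\mathcal D^{k+1}\le-\frac\theta{20}\mathcal V^{k+1}.$$

Therefore, from any initial state,

$$\mathcal D^k\le11(1+\theta/20)^{-k}\mathcal D^0.\tag{11}$$

The initialization gives $\mathcal D^0=\eta(f(x^0)-f^*)-\frac{\eta^2}2\|\nabla f(x^0)\|^2$. Together with (7), this proves the theorem. ∎

*Proof of Corollaries 2 and 3.* Both parameter choices satisfy the conditions of Theorem 1, with $\gamma=1/2$ in Corollary 3. Hence $O(\theta^{-1}\log(1/\epsilon))$ rounds suffice, including initialization.

For changing orders, $\mathcal D$ does not involve the ages, and it never increases by Lemma 7. By (11), any $K=\lceil64/\theta\rceil$ consecutive rounds under one order halve $\mathcal D$. The first $k$ rounds contain at least $k/(2K)-1$ disjoint stretches of this kind. ∎

## B Proof of Theorem 4

With $\gamma=\theta$, write $\mathcal Q=\mathcal P+\theta\mathcal N$, where

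$$\mathcal P=\operatorname{avg}_i\Big[\frac{\tau_i-2a_i}{4}\|x_i\|^2+\frac{\tau_i}2\psi_i\Big]+\frac{\|w\|^2}4,\qquad \mathcal N=\operatorname{avg}_i\,\tau_i^2\Big(\tfrac12\|x_i\|^2+\psi_i\Big)+\frac{\|w\|^2}2.$$

We need one more correction term:

$$\mathcal G^k=\operatorname{avg}_i\frac{a_i^k(\tau_i-a_i^k)}4\|x_i^k\|^2+\frac{1-2\theta_k}8\|w^k\|^2.$$

It satisfies $0\le\mathcal G^k\le\mathcal N^k/4$. Whether or not client $i$ is active, its summand in $\mathcal G$ changes by

$$\tfrac14(\tau_i+1-2a_i^{k+1})\|x_i^{k+1}\|^2.$$

Since $w^{k+1}-m^{k+1}=(\frac12-\theta_k)\Delta w$, identity (8) gives

$$\tfrac14\big(\|w^{k+1}\|^2-\operatorname{avg}_i\|x_i^{k+1}\|^2\big)\le\frac{1-2\theta_k}8\big(\|w^{k+1}\|^2-\|w^k\|^2+\|\Delta w\|^2\big).$$

These two facts and $\theta_{k+1}\le\theta_k$ imply

$$\mathcal P^{k+1}\le\mathcal G^{k+1}-\mathcal G^k+\frac{\tau_{\max}}2\Psi^{k+1}+\tfrac18\|\Delta w\|^2.\tag{12}$$

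Put $j=k+k_0$, so that $j\theta_k=12$, and define

$$\mathcal W^k=\frac{j^2}3\mathcal D^k+j\mathcal P^k+12\mathcal N^k-\mathcal G^k.$$

Apply Lemmas 7 and 8 to round $k$ with $\theta=\gamma=\theta_k$ and $\delta=0$. Multiply them by $j^2/3$ and $j$, respectively, and add (12):

$$\mathcal W^{k+1}-\mathcal W^k\le\Big(\frac{2j+1}3-j\Big)\mathcal D^{k+1}+\Big(\frac{\tau_{\max}}2-j\Big)\Psi^{k+1}+\Big(\frac18-\frac{7j}2\Big)\|\Delta w\|^2\le0.$$

Use $\mathcal G\le\mathcal N/4$, and apply Lemma 9 with $\theta=\gamma=47/(4j)$. This gives

$$\mathcal W^k\ge\Big(\frac13-\frac{10}{47}\Big)j^2\mathcal D^k\ge\frac{j^2}9\mathcal D^k.$$

The initial gradient step does not increase the distance to $x^*$. The upper bound of Lemma 9 with $\theta=\gamma=\theta_0$ therefore gives

$$\mathcal W^0\le\tfrac23k_0^2\,\eta\,(f(x^0)-f^*)+48\tau_{\rm rms}^2\|x^0-x^*\|^2.$$

Combine the last three displays with (7) and $\eta=1/(2L)$. ∎

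## C Proof of Theorem 5

**Construction.** Index the coordinates of $\ell^2$ by the integers $s\ge-\tau_{\max}$. The *windows* of client $i$ are the intervals $\{k-\tau_i+1,\dots,k\}$ with $i\in S_k$. They partition $\mathbb Z$. Let $P_i$ be the orthogonal projection that averages a vector over each window, intersected with the index set.

For a coordinate $s$, choose a uniform client $i$ and then a uniform point $s+J_s$ of its full window containing $s$. That window is $\{s-a_i^s+1,\dots,s-a_i^s+\tau_i\}$. By (2), $\mathbb EJ_s=0$. Moreover, $|J_s|\le\tau_{\max}$ and

$$\frac{\tau_{\rm rms}^2}{24}\le\frac{\tau_{\rm rms}^2-1}{12}\le\mathbb EJ_s^2\le\tau_{\rm rms}^2.$$

Set $\lambda=12/(\tau_{\rm rms}\sqrt\kappa)$, so that $\lambda\tau_{\max}\le1/2$, and define

$$g(s)=\frac L2\big(\mathbb Ee^{-\lambda J_s}-1\big).$$

For $|z|\le1$ we have $z^2/3\le e^z-1-z\le z^2$. Consequently $\mu\le g(s)\le72\mu\le L/8$. The operators

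$$H_i=\frac L2(I-P_i)+\operatorname{diag}(g)$$

thus satisfy $\mu I\preceq H_i\preceq LI$.

Let $H=\operatorname{avg}_iH_i$, $v(s)=e^{-\lambda s}$, and $b=Hv$. Define

$$f_i(x)=\tfrac12\langle x,H_ix\rangle-\langle b,x\rangle.$$

Then $x^*=v$. For $s\ge0$, no window containing $s$ is truncated, and the definition of $g$ gives $b(s)=0$.

**Progress per round.** Let $E_k$ be the space of vectors supported on $s\le k$. If $i\in S_k$, then $k$ ends a window of $i$. Hence $E_k$ is invariant under $H_i$ and under $(I+\eta H_i)^{-1}$, and for $k\ge0$ it contains $b$. By induction, after rounds $0,\dots,k-1$ the output $x$ lies in $E_{k-1}$. Therefore

$$f(x)-f^*\ge\frac\mu2\sum_{s\ge k}v(s)^2=\frac\mu2e^{-2\lambda(k+\tau_{\max})}\|v\|^2\ge\frac{\mu}{2e}e^{-2\lambda k}\|v\|^2.$$

**Initial gap.** On a window of client $i$, $v(s)$ differs from its value at the right endpoint by at most $\lambda\tau_iv(s)$. So $\|(I-P_i)v\|^2\le\lambda^2\tau_i^2\|v\|^2$, and

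$$f(0)-f^*=\tfrac12\langle v,Hv\rangle\le\tfrac12(72\mu+72\mu)\|v\|^2.$$

Divide the last two displays and use $144e<400$. ∎

## D Proof of Theorem 6

By scaling, take $x^0=1$. Put $h=\eta\mu$ and $\omega=\alpha/(1+h)\le2$. Let $X$ and $\sigma^2$ be the mean and variance of the client models. Then $w=(1-h)X$, and an active client sets $x_i^+=x_i+\omega(w-x_i)$. By Jensen's inequality, $r_k\ge\frac14(\mathbb EX^k)^2$.

Direct calculation gives $\mathcal D=\frac{1-h}2(hX^2+\sigma^2)$. Identity (10) holds for all coefficients, and here it equals

$$(1-h)\Big(\frac12-\frac{1+h}\alpha\Big)s^2\le0.$$

Each server step lowers $\mathcal D$ by $\frac12(\Delta w)^2$. Put $\xi=1-X^k$. Starting from $x_i=1$ for all $i$, we obtain $|X^k|\le1$ and

$$(\sigma^k)^2+(1-h)\sum_{l<k}(X^{l+1}-X^l)^2\le h\big(1-(X^k)^2\big)\le2h\xi.\tag{13}$$

*(a)* Consider a meta-epoch that starts with mean $X_0$ and standard deviation $\sigma_0$. Each client is used once, so in its round $r$,

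$$X_{r+1}-X_0=\Big(1+\frac{\omega(1-h)}R\Big)(X_r-X_0)+\frac\omega n\sum_{i\in S_r}(X_0-x_i-hX_0),$$

where the $x_i$ are the values at the start of the meta-epoch. Hence $|X_r-X_0|\le2e^2(\sigma_0+h)\le15(\sigma_0+h)$ for all $r\le R$. With $\xi_0=1-X_0$, (13) gives

$$1-X_r\le\xi_0+15\big(\sqrt{2h\xi_0}+h\big)\le\big(\sqrt{\xi_0}+11\sqrt h\big)^2.$$

Thus $X\ge1-121hB^2$ throughout the first $B$ meta-epochs.

Now condition on the state at the start of any block of $B$ meta-epochs. The expected value of $X$ at a given round of that block is a linear function of the starting models. It is symmetric in them, because the new order is uniform. It is therefore a multiple of their mean. Evaluating at $x_i=1$ shows that the multiplier is at least $1-121hB^2$. Iterating over at most $p$ blocks proves (a).

*(b)* Independent uniform cohorts give $\mathbb EX^{k+1}=(1-\omega h/R)\,\mathbb EX^k$.

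*(c)* Cauchy–Schwarz and (13) give $\xi^2\le k\sum_{l<k}(X^{l+1}-X^l)^2\le4hk\xi$. Hence $X^k\ge1-4hk$. ∎

## E Limitations

The upper bounds require convex client losses, exact local gradients, and a balanced periodic schedule. They do not improve the general nonconvex guarantee of Zhang et al. [2026]. Theorem 5 concerns span methods, and its losses are chosen after the schedule. It does not rule out faster methods for random schedules drawn after the losses are fixed. Theorem 6 concerns FedCDR rather than all algorithms, and the separation it gives is for $\eta\le1/L$. The constants are not optimized, and we report no experiments.
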